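\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}

\title{What an Unknown Noise Level Can Hide in\\ Repeated Nonlinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fitted noise variance can absorb signal that a low-dimensional prior omits. In a
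linear model one exposes this by projecting out the model and testing the residual
for sphericity. A nonlinear model offers no such projection. We determine what can
still be tested exactly when the noise level is unknown and every observation has
its own unknown field. For every semialgebraic model of positive codimension, a
class that includes ReLU decoders and finite-element solvers with affine
coefficients, we construct a randomised statistic that is exactly uniform under
the model. We then identify the blind spot. A signal law $\mu$ escapes this
statistic if and only if it escapes every exact test at every sample size, and this
happens if and only if, for some $s\ge0$, $f(x+s\nabla)\mu=0$ for every polynomial
$f$ that vanishes on the model. The construction extends to operators and bases
learned from the tested data. Smoothness cannot replace algebraic structure: a
one-parameter Darcy problem and a generic smooth model admit only the trivial exact
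test. For graph models and $N$ realisations, structured out-of-model energy is
detectable at the rate $N^{-1/2}$ when the graph is polynomial. Over
H\"older-$\beta$ graphs the worst-case rate is $(\log\log N/\log N)^{2\beta}$,
although the graph is known and conservative tests are allowed.
\end{abstract}

\section{Introduction}

A repeated inverse problem observes many fields through one instrument,
$y_i=H(a_i)+\sigma\varepsilon_i$, with Gaussian noise of unknown scale $\sigma$. A
prior of the form $a=\Phi(w)$, with $w$ of low dimension, confines the noise-free
observation to the image $\M$ of $G=H\circ\Phi$. When the true signals leave $\M$,
the fitted $\sigma$ grows to cover the difference.

\citet{gg2026} study this effect for linear $H$ and $\Phi$. They show that it
conceals a collapse of field coverage, and they obtain an exact test by projecting
onto the orthogonal complement of $\M$. Their test is blind to Gaussian variation
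that is isotropic in that complement. They leave nonlinear operators as an open
problem, and they note that exactness is also lost when the basis is learned from
the tested data.

We replace the projection by an identity. For a polynomial $f$, a smooth rapidly
decaying $\psi$ and $y\sim\Nor(\theta,\sigma^2I_n)$,
\[
  \E\big[f(y-\sigma^2\nabla)\psi(y)\big]=f(\theta)\,\E\,\psi(y).
\]
Suppose $f$ vanishes on $\M$. Under the model, the polynomials
$t\mapsto\E[f(y-t\nabla)\psi(y)]$ then share the root $t=\sigma^2$, whatever the
fields are. The existence of a common root is expressed by a resultant, which does
not involve $\sigma$. A resultant is a determinant, so it has a bounded unbiased
estimator that spends one realisation on each row.

The paper has three main results.
\begin{itemize}\itemsep2pt
\item For every semialgebraic model of positive codimension, one exact test is
consistent against every signal law that any exact test can detect. The remaining
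laws are the solutions of an explicit system of differential equations
(Theorem~\ref{thm:main}). The same holds, block by block, when the model is known
only up to a semialgebraic family (Corollary~\ref{cor:learned}).
\item A nontrivial semialgebraic exact test exists if and only if the model
satisfies a polynomial equation. For the continuum Darcy problem and for generic
smooth models there is no nontrivial exact test of any kind
(Theorem~\ref{thm:none}).
\item For graph models we find the minimax detection rate with $\sigma$ unknown. It
is parametric for polynomial graphs, where the exact test attains it, and
logarithmic over H\"older classes (Theorem~\ref{thm:rates}).
\end{itemize}

At known $\sigma$ the identity above is the classical construction of
\citet{wijsman1958}. The bare existence of exact tests for algebraic models can be
read off from results on spherical means. Section~\ref{sec:related} separates these
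from what is new, and Table~\ref{tab:status} lists the conditions behind each
result.

\section{Setup}\label{sec:setup}

We observe
\[
  y_i=\theta_i+\sigma\varepsilon_i\in\R^n,\qquad
  \varepsilon_i\sim\Nor(0,I_n)\ \text{independent},\qquad i=1,\dots,N .
\]
The model is a nonempty set $\M\subset\R^n$. Fix $\alpha\in(0,\frac12)$. A test is
a Borel function $\phi:\R^{nN}\to[0,1]$, the probability of rejecting. It is
\emph{exact} if $\E\phi=\alpha$ for all $(\theta_1,\dots,\theta_N)\in\M^N$ and all
$\sigma>0$. It is \emph{trivial} if $\phi=\alpha$ almost everywhere. Its
\emph{power} at $(\mu,\sigma)$ is $\E\phi$ when the $\theta_i$ are i.i.d.\ from a
probability law $\mu$ on $\R^n$, independently of the noise. No moment condition is
placed on $\mu$.

No power is gained by requiring exactness only for i.i.d.\ signals on $\M$. Under
$\mu=\sum_jc_j\delta_{\theta_j}$ the mean of $\phi-\alpha$ is a homogeneous
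polynomial in $c$. If it vanishes on the simplex, so does its coefficient of
$c_1\cdots c_N$. The symmetrisation of $\phi$ is then exact in our sense, and it
has the same power.

Let $\I$ be the ideal of real polynomials vanishing on $\M$, and let $V\supset\M$
be their common real zero set. A set is \emph{semialgebraic} if it is a finite
union of sets defined by finitely many polynomial equations and inequalities. A map
is semialgebraic if its graph is. Rational maps, ReLU networks and their
compositions are examples. If $G$ is semialgebraic on a subset of $\R^d$ and $d<n$,
its image is semialgebraic with empty interior, and every such set has $\I\ne0$
\citep[Chapter~2]{bcr1998}.

Write $P_uh(x)=\E\,h(x+\sqrt u\,\varepsilon)$. For $t\in\C$ the operators
$x_j-t\partial_j$ commute, so $L_f(t):=f(x-t\nabla)$ is well defined for every
polynomial $f$. Its transpose is $f(x+t\nabla)$. Integration by parts gives
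$P_u(x_j\psi)=(x_j+u\partial_j)P_u\psi$, and hence
\begin{equation}\label{eq:inter}
  P_uL_f(t)\psi=L_f(t-u)P_u\psi
\end{equation}
for Schwartz functions $\psi$ and $u\ge0$. If $\hat\psi\in C_c^\infty$, then
\eqref{eq:inter} also holds for $u<0$, with $P_u$ the Fourier multiplier
$e^{-u|\zeta|^2/2}$. We write $f^{\rm top}$ for the homogeneous part of $f$ of
highest degree.

\section{Absorption in a Nonlinear Model}\label{sec:absorb}

Call a law $\mu$ \emph{$s$-hidden} if
\begin{equation}\label{eq:hidden}
  f(x+s\nabla)\mu=0\qquad\text{for every }f\in\I,
\end{equation}
that is, if $\int L_f(s)\psi\,d\mu=0$ for all $f\in\I$ and all Schwartz $\psi$. It
is enough to check generators of $\I$. Call $\mu$ \emph{hidden} if it is $s$-hidden
for some $s\in\C$. The number $s$ is the variance absorbed into the noise level. At
$s=0$, \eqref{eq:hidden} says that $\mu(V)=1$.

\begin{proposition}[Hidden laws]\label{prop:hidden}
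Suppose $\I\ne0$.

\textbf{(a) The absorbed variance.} If $\mu$ is $s$-hidden, then $s$ is real and
$s\ge0$.

\textbf{(b) Linear models.} If $\M$ is a subspace of codimension $p$, then $\mu$ is
$s$-hidden if and only if its component in $\M^\perp$ is $\Nor(0,sI_p)$ and is
independent of its component in $\M$.

\textbf{(c) Gaussian variation.} Let $\nu$ have compact support, $A\succeq0$ and
$s\ge0$. Then $\nu*\Nor(0,A)$ is $s$-hidden if and only if
\[
  x+\range(A-sI_n)\subset V\qquad\text{for $\nu$-almost every }x .
\]
In particular, a compactly supported law is $s$-hidden only if $s=0$.
\end{proposition}

\begin{proof}
Clause (a) is proved in Appendix~\ref{app:real}.

(b) In suitable orthonormal coordinates $\I$ is generated by $x_1,\dots,x_p$. The
case $s=0$ is immediate. For $s>0$, \eqref{eq:hidden} says that
$\exp\{(x_1^2+\dots+x_p^2)/2s\}\mu$ is invariant under translation of these
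coordinates.

(c) Put $B=A-sI_n$ and $\gamma=\Nor(0,A)$. Since $x\gamma=-A\nabla\gamma$,
\[
  f(x+s\nabla)(\nu*\gamma)=\big[f(x-B\nabla)\nu\big]*\gamma ,
\]
which vanishes exactly when $f(x-B\nabla)\nu=0$. Write $x=(u,v)$ with
$u\in\range B$ and $v\in\ker B$, and let $q(u)=u^\top B^{-1}u/2$. Then
$u-B\nabla_u=e^{q}(-B\nabla_u)e^{-q}$, so the condition becomes
$f(-B\nabla_u,v)(e^{-q}\nu)=0$. Disintegrate the finite measure $e^{-q}\nu$ as
$\nu_v(du)\lambda(dv)$ and take the Fourier transform in $u$. The condition now
says that, for $\lambda$-almost every $v$, $f(-iB\zeta,v)\hat\nu_v(\zeta)=0$ for
all $\zeta$. As $\hat\nu_v\ne0$ near the origin, this is equivalent to
$f(\cdot,v)\equiv0$. Apply this to finitely many generators of $\I$. For the last
assertion take $A=0$ and use $V\ne\R^n$.
\end{proof}

Curvature therefore shrinks the set of hidden Gaussian variations. In a linear
model $A$ need only be isotropic in the complement. If $V$ contains no line, $A$
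must be a multiple of $I_n$.

\section{An Exact Test and Its Blind Spot}\label{sec:test}

\begin{table}[t]
\caption{Conditions behind each result. The noise is white Gaussian throughout.
\textsc{exact} marks a statement that involves no approximation; \textsc{rate}
marks one that holds up to constants as $N\to\infty$ at fixed $n$.}
\label{tab:status}
\begin{center}\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.37\textwidth}l>{\raggedright\arraybackslash}p{0.42\textwidth}}
\toprule
result & status & condition \\
\midrule
Thm.~\ref{thm:main}: null law, blind spot, power & \textsc{exact} & $\M$ semialgebraic with empty interior; any $\mu$ \\
Cor.~\ref{cor:learned}: learned models & \textsc{exact} & a semialgebraic family with $d<n$ \\
Thm.~\ref{thm:none}: when exact tests exist & \textsc{exact} & any $\M$ in (a) and (b) \\
Thm.~\ref{thm:rates}: detection rates & \textsc{rate} & graph models; bounded rank-deficient departures; $\sigma$ in a compact interval \\
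\bottomrule
\end{tabular}
\end{center}
\end{table}

Let $f_1,\dots,f_J$ be nonzero generators of $\I$, and let $D\ge1$ be their largest
degree. Let $\Hh$ be the space of real polynomials multiplied by $e^{-|y|^2/2}$.
For $\psi=(\psi_1,\dots,\psi_J)\in\Hh^J$ and a law $Q$ on $\R^n$, define
\[
  \pi_\psi(t;y)=\sum_{j=1}^JL_{f_j}(t)\psi_j(y),\qquad
  \pi^Q_\psi(t)=\int\pi_\psi(t;y)\,Q(dy).
\]
Both are polynomials in $t$ of degree at most $D$. The coefficients of the first
are bounded functions of $y$.

For polynomials $\pi,\pi'$ of degree at most $D$, let $\Res(\pi,\pi')$ be the
determinant of the $2D\times2D$ Sylvester matrix, whose rows are the coefficient
vectors of $\pi,t\pi,\dots,t^{D-1}\pi,\pi',t\pi',\dots,t^{D-1}\pi'$. If $\pi$ has
degree $D$, leading coefficient $a$ and complex roots $t_1,\dots,t_D$, then
\begin{equation}\label{eq:res}
  \Res(\pi,\pi')=\pm\,a^D\prod_{l=1}^D\pi'(t_l).
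\end{equation}
Form the Sylvester matrix of $\pi_\psi(\cdot\,;y)$ and $\pi_{\psi'}(\cdot\,;y)$,
but evaluate its $i$th row at $y=y_i$. Call the determinant
$h_{\psi,\psi'}(y_1,\dots,y_{2D})$. Enumerate the pairs $(\psi,\psi')$ with rational
coefficients, and let $h_1,h_2,\dots$ be the corresponding determinants, each
divided by a positive constant so that $|h_k|\le1$. Given $y_1,\dots,y_{2D}$, draw
the \emph{pivot} $U\in[0,1]$ from the density
\begin{equation}\label{eq:pivot}
  u\mapsto1+\sum_{k\ge1}2^{-k}h_k(y_1,\dots,y_{2D})\cos(\pi ku).
\end{equation}
Let $\kappa(\mu,\sigma)=\sup_u|\Pr(U\le u)-u|$, computed at $(\mu,\sigma)$.
Integration by parts gives $|\E\cos(\pi kU)|\le2k\kappa$, so
\begin{equation}\label{eq:kappa}
  |\E h_k|\le k2^{k+2}\kappa(\mu,\sigma).
\end{equation}

\paragraph{Decision rule.} For $N\ge2D$, split the sample into
$N'=\lfloor N/2D\rfloor$ disjoint blocks and draw one pivot from each. The test
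$\phi_N$ is the level-$\alpha$ Kolmogorov--Smirnov test of their uniformity.

\begin{lemma}[Hidden laws escape all exact tests]\label{lem:synth}
Let $\M$ be semialgebraic with empty interior, and let $\mu_1,\dots,\mu_N$ be
$s$-hidden for one $s\ge0$. If the signals $\theta_i\sim\mu_i$ are independent,
then every exact test has $\E\phi=\alpha$ at every $\sigma>0$.
\end{lemma}

The proof is in Appendix~\ref{app:synth}. A hidden law need not be a Gaussian blur
of a probability law on $\M$, so the lemma does not follow by enlarging $\sigma$.

\begin{theorem}[Exact detection for semialgebraic models]\label{thm:main}
Let $\M$ be semialgebraic with empty interior.

\textbf{(a) Exact null.} $U$ is uniform for all
$\theta_1,\dots,\theta_{2D}\in\M$ and all $\sigma>0$. Hence $\phi_N$ is exact.

\textbf{(b) Blind spot.} For every law $\mu$ and every $\sigma>0$ the following are
equivalent:
\begin{itemize}\itemsep0pt
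\item[(i)] $\mu$ satisfies \eqref{eq:hidden} for some $s\ge0$;
\item[(ii)] every exact test, at every sample size, has power $\alpha$ at
$(\mu,\sigma)$;
\item[(iii)] $\kappa(\mu,\sigma)=0$.
\end{itemize}

\textbf{(c) Power.} If $N'\kappa^2\ge2\log(2/\alpha)$, the power of $\phi_N$ is at
least $1-2e^{-N'\kappa^2/2}$. It therefore tends to one exponentially fast at every
law that is not hidden.

\textbf{(d) Block size.} For every $D$ there are a model whose ideal is generated
in degree $D$ and a law that is not hidden, against which every exact test with
$N\le D$ has power $\alpha$. The block size $2D$ is thus optimal within a factor of
two.
\end{theorem}

\begin{proof}
(a) The rows of the matrix are independent, so the mean of its determinant is the
determinant of its mean. By \eqref{eq:inter},
\[
  \E\,\pi_\psi(\sigma^2;y_i)=\sum_jf_j(\theta_i)\,P_{\sigma^2}\psi_j(\theta_i)=0 ,
\]
and likewise for $\psi'$. Every row of the mean matrix is therefore orthogonal to
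$(1,\sigma^2,\dots,\sigma^{2(2D-1)})$. Thus $\E h_k=0$ for all $k$, and
\eqref{eq:pivot} averages to $1$.

(b) Lemma~\ref{lem:synth} gives (i)$\Rightarrow$(ii). For each $u$ the function
$\alpha+\alpha\{\Pr(U\le u\mid y_1,\dots,y_{2D})-u\}$ is an exact test, so
(ii)$\Rightarrow$(iii).

Assume (iii), and put $Q=\mu*\Nor(0,\sigma^2I_n)$. Independence of the rows gives
$\E h_{\psi,\psi'}=\Res(\pi^Q_\psi,\pi^Q_{\psi'})$. By \eqref{eq:kappa} this is
zero for rational pairs, and by continuity it is zero for all pairs.

The real vector space $\Pi_Q=\{\pi^Q_\psi:\psi\in\Hh^J\}$ contains a polynomial
$\pi$ of degree exactly $D$. Otherwise a generator $f_j$ of degree $D$ would
satisfy $\int f_j^{\rm top}(\nabla)\psi_j\,dQ=0$ for all $\psi_j\in\Hh$. Since
$\Hh$ is dense in the Schwartz space, this would give $f_j^{\rm top}\hat Q\equiv0$,
which is impossible because $\hat Q\neq0$ near the origin. By \eqref{eq:res}, every
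member of $\Pi_Q$ vanishes at some root of $\pi$. A real vector space is not a
finite union of proper subspaces, so one root $t\in\C$ is common to all of $\Pi_Q$.

Write $t=\sigma^2+s$. By \eqref{eq:inter},
\begin{equation}\label{eq:shift}
  \pi^Q_\psi(\sigma^2+s)=\sum_j\int L_{f_j}(s)P_{\sigma^2}\psi_j\,d\mu .
\end{equation}
Let $e_\sigma(x)=\exp\{-|x|^2/2(1+\sigma^2)\}$. The map $P_{\sigma^2}$ sends each
partial derivative of $e_0$ to $(1+\sigma^2)^{-n/2}$ times the same derivative of
$e_\sigma$. It therefore maps $\Hh$ onto the polynomial multiples of $e_\sigma$,
preserving degree, and these are dense in the Schwartz space. So $\sigma^2+s$ is a
common root of $\Pi_Q$ if and only if $\mu$ is $s$-hidden.
Proposition~\ref{prop:hidden}(a) gives $s\ge0$.

(c) The empirical distribution function of the pivots differs from its mean by more
than $x$ in supremum norm with probability at most $2e^{-2N'x^2}$
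\citep{massart1990}. The critical value is thus at most
$\{\log(2/\alpha)/2N'\}^{1/2}\le\kappa/2$. Acceptance requires a deviation of at
least $\kappa/2$.

(d) Take $\M=\{x_1\cdots x_D=0\}\subset\R^D$ and distinct $s_0,\dots,s_D>0$. Let
$\gamma_l$ be the centred Gaussian law whose diagonal covariance lists the $s_k$
with $k\ne l$. Then
\[
  \prod_{j=1}^D(x_j+s\partial_j)\,\gamma_l
  =\prod_{k\ne l}(1-s/s_k)\;x_1\cdots x_D\,\gamma_l .
\]
The $\gamma_l$ are linearly independent, and no $s$ annihilates all $D+1$ products.
So their equal mixture is not hidden. Now condition on the component labels of
$N\le D$ signals. Some index $k$ is unused, and then every component drawn is
$s_k$-hidden. Lemma~\ref{lem:synth} applies.
\end{proof}

When $\M$ is a hyperplane with normal coordinate $z$, we have $D=1$ and
\[
  h_{\psi,\psi'}=\pm(z_1\partial_{z_2}-z_2\partial_{z_1})\,\psi(y_1)\psi'(y_2).
\]
The operator generates rotations of the two residuals. In this sense the
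determinants extend the tests of direction of \citet{gg2026}.

The model need not be fixed in advance. Let $(\eta,w)\mapsto G_\eta(w)$ be
semialgebraic, with $\eta\in\R^q$, $w\in\R^d$ and $d<n$, and let $\M_\eta$ be the
image of $G_\eta$. The parameter $\eta$ may hold the entries of a basis, the weights
of a decoder or unknown parts of the operator. A test is \emph{exact for the
family} if it is exact for every $\M_\eta$. It requires no estimate of $\eta$, so
the same data may also be used to learn $\eta$.

\begin{corollary}[Learned operators and bases]\label{cor:learned}
Put $S_m=\bigcup_\eta\M_\eta^m\subset\R^{nm}$.

\textbf{(a)} For $m>q/(n-d)$, the test of Theorem~\ref{thm:main} for $S_m$, applied
to groups of $m$ observations, is exact for the family. It is consistent unless
$\mu^{\otimes m}$ is hidden for $S_m$. If $\mu^{\otimes m}$ is hidden for $S_m$ for
all such $m$, then every test that is exact for the family has power $\alpha$.

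\textbf{(b)} For the family of all $d$-dimensional subspaces, $m=d+1$ suffices. The
test is then consistent unless $\mu$ is hidden for one of these subspaces, in which
case every test that is exact for the family has power $\alpha$.
\end{corollary}

\begin{proof}
(a) The set $S_m$ is semialgebraic of dimension at most $q+md<nm$. The groups form a
repeated problem with signal law $\mu^{\otimes m}$, and under the null each group
mean lies in $S_m$. Conversely, a test on at most $m$ observations that is exact for
the family is an exact test for $S_m$ based on one group.

(b) Here $S_{d+1}$ consists of the $n\times(d+1)$ matrices of rank at most $d$. It
has empty interior, and its ideal contains the maximal minors. Suppose
$\mu^{\otimes(d+1)}$ is $s$-hidden, and put $T_j=(x_j+s\partial_j)\mu$. The minors
give $T_{j_0}\wedge\dots\wedge T_{j_d}=0$ for all choices of indices. So the real
distributions $T_1,\dots,T_n$ span a space of dimension at most $d$. Hence
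$\sum_ju_jT_j=0$ for all $u$ in a subspace of dimension $n-d$, and $\mu$ is
$s$-hidden for its orthogonal complement. The last assertion is
Lemma~\ref{lem:synth} for that subspace.
\end{proof}

\section{Models without Exact Tests}\label{sec:none}

Call $F$ \emph{band-limited} if it is entire and $|F(z)|\le Ce^{R|\Imag z|}$ for
some $C$ and $R$. Semialgebraic tests include all tests computed by finitely many
arithmetic operations, root extractions and comparisons. John's sphericity test is
one of them.

\begin{theorem}[Existence of exact tests]\label{thm:none}
Let $\M\subset\R^n$ be any nonempty set.

\textbf{(a) Semialgebraic tests.} A nontrivial semialgebraic exact test exists for
some $N$ if and only if $\I\ne0$.

\textbf{(b) Arbitrary tests.} If a nontrivial exact test exists for some $N$, then
a nonzero band-limited function vanishes on $\M$.

\textbf{(c) Darcy flow.} Let $u_w$ solve $((1+w\tau)u'(\tau))'=0$ on $(0,1)$, with
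$u(0)=0$ and unit flux at $\tau=1$. For sensors $0<\tau_1<\dots<\tau_n\le1$, let
$\M=\{(u_w(\tau_j))_{j\le n}:w\in[1,2]\}$. Then every exact test is trivial, for all
$n$ and $N$.

\textbf{(d) Generic models.} Let $d\ge1$. For all $G$ in a dense $G_\delta$ subset
of $C^\infty([0,1]^d,\R^n)$, every exact test for the image of $G$ is trivial, for
all $N$.
\end{theorem}

The proof is in Appendix~\ref{app:none}. A Galerkin discretisation of the problem in
(c) is rational in $w$. For $n\ge2$ every such discretisation falls under
Theorem~\ref{thm:main}, while the continuum problem has no nontrivial exact test.

\section{Detection Rates}\label{sec:rates}

Fix $0<\sigma_-\le\sigma_+<\infty$. We first show that the pivot responds linearly
to out-of-model energy that misses at least one normal direction. Write
$f=(f_1,\dots,f_p)$ for the first $p$ generators.

\begin{proposition}[Linear response]\label{prop:linear}
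Let $\M$ be as in Theorem~\ref{thm:main}. Let $\mathcal K$ be compact, with
$\nabla f_1,\dots,\nabla f_p$ linearly independent at every point of
$\mathcal K\cap V$. There is $c>0$ such that
\[
  \kappa(\mu,\sigma)\ge c\int|f|^2\,d\mu
\]
for all $\sigma\in[\sigma_-,\sigma_+]$ and all laws $\mu$ on $\mathcal K$ for which
$\int ff^\top d\mu$ is singular.
\end{proposition}

To compare algebraic and smooth models we use graphs. Let $n=d+p$ with $d\ge1$ and
$p\ge2$. For a known $g:\R^d\to\R^p$ put $\M_g=\{(w,g(w)):w\in[0,1]^d\}$. Let
$\mathcal A_g(\delta)$ be the set of laws of $(w,g(w)+\xi)$ such that
\[
  w\in[0,1]^d,\qquad|\xi|\le1,\qquad
  \E\,\xi\xi^\top\text{ is singular},\qquad\E|\xi|^2\ge\delta .
\]
The joint law of $(w,\xi)$ is otherwise arbitrary. Let $\delta_N(g)$ be the infimum
of those $\delta$ for which some test, for all $\sigma\in[\sigma_-,\sigma_+]$, has
rejection probability at most $\alpha$ on $\M_g^N$ and power at least $1-\alpha$ on
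$\mathcal A_g(\delta)$. The test may depend on $g$ and need not be exact. We write
$\|g\|_{C^\beta}$ for the H\"older norm on $\R^d$, which for integer $\beta$
controls the Lipschitz constants of the derivatives of order $\beta-1$.

\begin{theorem}[The cost of nonlinearity]\label{thm:rates}
As $N\to\infty$ the following hold.

\textbf{(a) Polynomial models.} If $g$ is a polynomial, then
$\delta_N(g)\asymp N^{-1/2}$, and the exact test $\phi_N$ attains this rate.

\textbf{(b) H\"older models.} For every $\beta\ge1$,
\[
  \sup_{\|g\|_{C^\beta}\le1}\delta_N(g)\asymp
  \Big(\frac{\log\log N}{\log N}\Big)^{2\beta}.
\]

\textbf{(c) A fixed smooth model.} There is $g\in C^\infty$ with
$\delta_N(g)\ge\exp\{-C(\log\log N)^2\}$ for all large $N$. For this model no test
attains a polynomial rate.
\end{theorem}

Both results are proved in Appendix~\ref{app:rates}. The lower bounds hold with
$\sigma$ known and with $\xi$ confined to one known direction.

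\section{Related Work}\label{sec:related}

\paragraph{Noise absorption.} The question comes from \citet{gg2026}, who treat a
fixed linear model and tests based on the complement residual. For a fixed linear
model Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:hidden}(b) describe the
blind spot of all exact tests, including those that also use the in-model component.
\citet{shapiro2021} derive asymptotic $\chi^2$ laws for least-squares residuals on
manifolds. For a learned linear basis, \citet{choi2017} give conditional tests based
on singular values.

\paragraph{Similar tests.} \citet{wijsman1958} constructs similar tests by turning
polynomial relations among natural parameters into differential operators.
\citet{linnik1968} and \citet{kagan1967} develop this with ideals of analytic
functions, and the division argument behind Lemma~\ref{lem:synth} follows their
approach. An $L^2$ relative of that lemma is due to \citet{newman1966}. Wijsman's
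method uses a density for the sufficient statistic. Here, when $\sigma$ is unknown
and $\M$ lies in no hyperplane, that statistic is $(y,|y|^2)$ and has none.
\citet{zhang2024} characterise the existence of exact $p$-values through the linear
span of the null laws. Theorem~\ref{thm:main}(b) can be read as a computation of the
i.i.d.\ alternatives in the closure of that span. \citet{mccormack2025} gives
algebraic criteria for unbiased tests in discrete models.

\paragraph{Spherical means.} A test is exact precisely when the spherical means of
$\phi-\alpha$ about every point of $\M^N$ vanish. For compactly supported functions,
sets of such centres are algebraic, an observation that goes back to Lin and Pinkus
\citep[see][]{aq1996}. Conversely, every variety of codimension at least two lies in
such a set \citep[see][Section~4]{agranovsky2015}. This already yields a nontrivial
exact test at $N=2$ when $\I\ne0$, but it does not say what such tests detect.
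Theorem~\ref{thm:main}(d) shows that two realisations are not enough in general.
Theorem~\ref{thm:none} does not assume compact support.

\paragraph{Errors in variables.} Adjusted least squares deconvolves polynomials and
estimates the noise variance as a polynomial root \citep{kukush2004,usevich2016}.
\citet{hall2007} give bootstrap tests for polynomial errors-in-variables models.
Logarithmic rates are familiar when the curve or manifold is unknown
\citep{fan1993,genovese2012}, whereas in Theorem~\ref{thm:rates} it is known. Our
rate proofs use standard moment comparisons for Gaussian mixtures, as in
\citet{wu2020}.

\paragraph{What is new here.} The new steps are the unbiased elimination of the
noise level by a resultant, the description \eqref{eq:hidden} of the blind spot, and
the proof that positivity of $\mu$ forces $s\ge0$. The non-existence results and the
matching rates are also new, as far as we know.

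\section{Discussion and Limitations}\label{sec:discussion}

Theorem~\ref{thm:main} settles what exact tests can detect, but its test is not
tuned for use. It is randomised, it needs generators of $\I$, and $D$ can be very
large for a deep decoder or a fine mesh. The rates hold at fixed $n$ and we do not
track their constants. We give no analogue of the proportional-dimension power law
of \citet{gg2026}.

Exactness has a cost. For a semialgebraic model an exact test cannot distinguish
$\M$ from $V$, so it cannot detect the violation of an inequality constraint. A
conservative test can. No test on the data sees a field error that leaves the signal
in $\M$.

Theorem~\ref{thm:none}(a) is an equivalence for semialgebraic tests only. For
arbitrary Borel tests a polynomial relation is sufficient and a band-limited
relation is necessary, and we do not close this gap. Non-Gaussian noise is not
treated.

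\subsubsection*{Reproducibility Statement}

No claim rests on numerical computation. External results are stated where they are
used.

\appendix
\section*{Appendix}

The deferred proofs appear in the order in which the results were stated.

\section{The Absorbed Variance Is Nonnegative}\label{app:real}

This appendix proves Proposition~\ref{prop:hidden}(a). We tilt $\mu$ exponentially
and rescale, which turns \eqref{eq:hidden} into a first-order equation for a convex
function.

Suppose $f(x+s\nabla)\mu=0$ with $f\ne0$ and $s\in\C\setminus[0,\infty)$. Choose
$a>0$ with $a|s|<1$. Then
\begin{equation}\label{eq:inv}
  (1+as)\lambda-s\ne0\qquad\text{for all }\lambda\ge0 .
\end{equation}
Indeed, $s/(1+as)$ is non-real when $s$ is non-real and negative when $s$ is
negative.

\emph{Step 1: tilting.} For $\zeta\in\R^n$ let
$\psi_\zeta(x)=\exp(\zeta\cdot x-a|x|^2/2)$,
$\Lambda(\zeta)=\log\int\psi_\zeta\,d\mu$ and
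$\mu_\zeta=e^{-\Lambda(\zeta)}\psi_\zeta\,\mu$. For a polynomial $b$,
\[
  (x_j-s\partial_j)(b\,\psi_\zeta)
  =\big[\{(1+as)x_j-s\zeta_j\}\,b-s\,\partial_jb\big]\psi_\zeta .
\]
Iterating this and using $\int L_f(s)\psi_\zeta\,d\mu=0$ gives
\begin{equation}\label{eq:tilt}
  \int\big[f^{\rm top}\big((1+as)x-s\zeta\big)+b_0(x,\zeta)\big]\,\mu_\zeta(dx)=0,
\end{equation}
where $b_0$ is a polynomial of total degree less than $\deg f$.

\emph{Step 2: rescaling.} The function $\Lambda$ is convex and satisfies
$-C(1+|\zeta|)\le\Lambda(\zeta)\le|\zeta|^2/2a$. So along a sequence $R\to\infty$
the functions $\Lambda_R(\zeta)=R^{-2}\Lambda(R\zeta)$ converge locally uniformly to
a finite convex function $\Lambda_\infty$. Let $\zeta$ be a point where
$\Lambda_\infty$ is differentiable, and let $X_R\sim\mu_{R\zeta}$. For $v\in\R^n$,
\[
  \log\E\,e^{v\cdot X_R/R}=R^2\{\Lambda_R(\zeta+R^{-2}v)-\Lambda_R(\zeta)\}.
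\]
Once $R^{-2}\le\epsilon$, convexity places this between
$\{\Lambda_R(\zeta)-\Lambda_R(\zeta-\epsilon v)\}/\epsilon$ and
$\{\Lambda_R(\zeta+\epsilon v)-\Lambda_R(\zeta)\}/\epsilon$. Letting $R\to\infty$
and then $\epsilon\to0$ shows that it tends to $v\cdot\nabla\Lambda_\infty(\zeta)$.
Hence all moments of $X_R/R$ converge to those of the constant
$\nabla\Lambda_\infty(\zeta)$. Evaluate \eqref{eq:tilt} at $R\zeta$ and divide by
$R^{\deg f}$. In the limit,
\[
  f^{\rm top}(T(\zeta))=0\ \text{ for almost every }\zeta,\qquad
  T(\zeta):=(1+as)\nabla\Lambda_\infty(\zeta)-s\zeta .
\]

\emph{Step 3: contradiction.} Let $b$ be a nonzero complex polynomial of least
degree with $b\circ T=0$ almost everywhere. It is not constant. By Alexandrov's
theorem, the gradient of a finite convex function is differentiable relative to its
domain at almost every point, with a symmetric derivative $S\succeq0$
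\citep[Theorem~13.51]{rw1998}. At such a point $T$ has derivative $(1+as)S-sI_n$,
which is invertible by \eqref{eq:inv}. Since $b\circ T$ vanishes on a set of full
measure, its derivative vanishes almost everywhere. Thus $(\nabla b)\circ T=0$
almost everywhere, which contradicts the minimality of the degree. \qed

\section{Proof of Lemma~\ref{lem:synth}}\label{app:synth}

This appendix shows that no exact test detects a hidden law. We begin with a fact
that is also used in Appendix~\ref{app:none}.

\begin{lemma}[Radial kernels]\label{lem:radial}
Let $h$ be bounded and Borel on $\R^m$, with $P_th(\theta)=0$ for all $t>0$. Then
$(h*k)(\theta)=0$ for every integrable radial function $k$.
\end{lemma}

\begin{proof}
Let $a(r)$ be the integral of $h$ over the sphere of radius $r$ about $\theta$. Then
$\int_0^\infty a(r)e^{-r^2/2t}\,dr=0$ for all $t>0$. Uniqueness of the Laplace
transform gives $a=0$ almost everywhere.
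\end{proof}

Fix a real radial $k$ on $\R^m$ with $\hat k\in C_c^\infty$ and $\int k=1$, and put
$k_R(x)=R^mk(Rx)$. By the Paley--Wiener theorem, $h*k_R$ is band-limited for every
bounded $h$.

\emph{Step 1: reduction to $N=1$.} The algebra $\R[x]/\I$ embeds in the functions
on $\M$, so its $N$-fold tensor power embeds in the functions on $\M^N$. The ideal of
$\M^N$ is therefore generated by the polynomials $f_j(x_i)$. It follows that
$\mu_1\otimes\dots\otimes\mu_N$ is $s$-hidden for the semialgebraic set $\M^N$. We
may thus take $N=1$.

Put $h=\phi-\alpha$ and $F=(P_{\sigma^2+s}h)*k_R$. This function is band-limited,
say $|F(z)|\le Ce^{R'|\Imag z|}$. It vanishes on $\M$ by Lemma~\ref{lem:radial}.

\emph{Step 2: $F$ vanishes on the complex Zariski closure $V_\C$ of $\M$.} The set
$\M$ is a finite union of connected semialgebraic real-analytic submanifolds, and
each has the same dimension as its Zariski closure
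\citep[Sections~2.8 and~2.9]{bcr1998}. Let $\M'$ be one of them, of dimension $e$,
with complex Zariski closure $V'$. Analytic functions on $\M'$ form an integral
domain, so $V'$ is irreducible. Complexifying a local parametrisation of $\M'$ gives
a complex manifold of dimension $e$ inside $V'\cap\{F=0\}$. An irreducible algebraic
variety is also irreducible as an analytic set, so its proper analytic subsets have
smaller dimension. Hence $F=0$ on $V'$.

\emph{Step 3: division.} Taking real and imaginary parts shows that $f_1,\dots,f_J$
generate the ideal of all complex polynomials vanishing on $V_\C$. They therefore
generate the ideal of holomorphic germs vanishing on $V_\C$ at every point
\citep[Proposition~4]{serre1956}. By Cartan's Theorem~B, $F=\sum_jf_jg_j$ with
entire $g_j$.

We now use \citet[Theorem~7.6.11]{hormander1990}. It states that, if $\varphi$ is
plurisubharmonic and $|\varphi(z)-\varphi(z')|$ is bounded for $|z-z'|\le1$, the
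$g_j$ in such a representation can be chosen so that
\[
  \sum_j\int_{\C^n}|g_j|^2e^{-\varphi}(1+|z|^2)^{-C}\le C\int_{\C^n}|F|^2e^{-\varphi}.
\]
With $\varphi=2R'|\Imag z|+(n+1)\log(1+|z|^2)$ the right side is finite. The
mean-value inequality then gives $|g_j(z)|\le C(1+|z|)^Ce^{R'|\Imag z|}$. By the
Paley--Wiener--Schwartz theorem each $\hat g_j$ is a compactly supported
distribution.

\emph{Step 4: pairing with $\mu$.} Take $\chi$ with $\hat\chi\in C_c^\infty$ and
$\chi(0)=1$, and put $\chi_\epsilon(x)=\chi(\epsilon x)$ for $0<\epsilon\le1$. The
Fourier transform of $g_j\chi_\epsilon$ lies in $C_c^\infty$. By \eqref{eq:inter}
with $t=0$ and $u=-s$, and by \eqref{eq:hidden},
\[
  \int P_{-s}(F\chi_\epsilon)\,d\mu
  =\sum_j\int L_{f_j}(s)P_{-s}(g_j\chi_\epsilon)\,d\mu=0 .
\]
The functions $F\chi_\epsilon$ are uniformly bounded and converge pointwise to $F$.
Their spectra lie in one ball, on which $P_{-s}$ acts as convolution with a fixed
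Schwartz function. Dominated convergence gives
\[
  0=\int P_{-s}F\,d\mu=\int(P_{\sigma^2}h)*k_R\,d\mu .
\]
Since $P_{\sigma^2}h$ is bounded and Lipschitz, the last integrand converges
uniformly to $P_{\sigma^2}h$ as $R\to\infty$. Hence
$\E\phi-\alpha=\int P_{\sigma^2}h\,d\mu=0$. \qed

\section{Proof of Theorem~\ref{thm:none}}\label{app:none}

This appendix proves the existence criterion and the two non-existence results of
Section~\ref{sec:none}.

\emph{(a) Sufficiency.} Let $\I\ne0$ and take $x_0\notin V$. By
Proposition~\ref{prop:hidden}, $\delta_{x_0}$ is not hidden. The proofs of
Theorem~\ref{thm:main}(a) and of (iii)$\Rightarrow$(i) did not use
semialgebraicity. They give $\psi,\psi'$ with $\E h_{\psi,\psi'}\ne0$ at
$(\delta_{x_0},1)$. Approximate the components of $\psi,\psi'$ by compactly
supported piecewise polynomial $C^D$ functions, in the norm
$\sup_x(1+|x|)^D\sum_{|\gamma|\le D}|\partial^\gamma\psi(x)|$. Products of a spline
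cutoff and a polynomial suffice. The determinants converge uniformly, and
\eqref{eq:inter} remains valid for such functions. We obtain a bounded semialgebraic
$h$ with mean zero under the null and nonzero mean at $(\delta_{x_0},1)$. For small
$c\ne0$, $\alpha+ch$ is the required test.

\emph{(a) Necessity.} Let $\I=0$, let $\phi$ be semialgebraic and exact, and put
$h=\phi-\alpha$. Freeing one argument at a time shows that no nonzero polynomial
vanishes on $\M^N$. So for each $l$ there is a finite set $S_l\subset\M^N$ on which
no nonzero polynomial of degree at most $l$ vanishes.

The derivatives of $P_th$ of order $l+1$ are $O(t^{-(l+1)/2})$ uniformly in space,
and $P_th=0$ on $S_l$. The Taylor polynomial of degree $l$ of $P_th$ at the origin is
therefore $O(t^{-(l+1)/2})$ on $S_l$, and so are all its coefficients. Since $l$ is
arbitrary, every derivative of $P_th$ at the origin decays faster than any power of
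$t$. For a polynomial $b$ we have $P_t(bh)=b(x+t\nabla)P_th$. Hence
\begin{equation}\label{eq:flat}
  \int b(y)h(y)e^{-|y|^2/2t}\,dy\to0\quad(t\to\infty)
  \qquad\text{for every polynomial }b .
\end{equation}

Fix $b$ and let $A(r)=\int_{|y|\le r}bh\,dy$. This locally Lipschitz function is a
difference of volumes of two semialgebraic families. Such volumes are polynomials in
globally subanalytic functions and their logarithms \citep{clr2000}. They are thus
definable in the o-minimal structure $\R_{\rm an,exp}$ \citep{dmm1994}, so $A$ is
monotone on each of finitely many intervals covering $(0,\infty)$. Choose a nonzero
polynomial $b_1$ with $b_1(r^2)A'(r)\ge0$ almost everywhere. Applying
\eqref{eq:flat} to $b_1(|y|^2)b(y)$ gives
\[
  \int_0^\infty b_1(r^2)A'(r)e^{-r^2/2t}\,dr\to0 .
\]
The integral is nonnegative and nondecreasing in $t$, so $A\equiv0$. Thus $h$ is
orthogonal to every polynomial on every centred ball, and $h=0$ almost everywhere.

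\emph{(b)} If $h=\phi-\alpha$ is not zero almost everywhere, then $h*k_R\ne0$ for
large $R$. This function is band-limited, and it vanishes on $\M^N$ by
Lemma~\ref{lem:radial}. Its sections in each of the $N$ arguments are band-limited.
If no nonzero band-limited function vanished on $\M$, freeing one argument at a time
would give $h*k_R=0$.

\emph{(c)} The forward map is $G_j(w)=w^{-1}\log(1+w\tau_j)$. Let $F$ be
band-limited with $F\circ G=0$ on $[1,2]$. The branch points $-1/\tau_j$ are
distinct, so loops based at $w=1$ and avoiding $0$ realise every vector of winding
numbers about them. Continuing the identity along these loops gives $F=0$ on
$G(1)+2\pi i\mathbb Z^n$.

With the other coordinates fixed, $z_1\mapsto e^{iRz_1}F(z)$ is bounded in the upper
half-plane. The zeros $\zeta_l$ of a nonzero bounded holomorphic function there
satisfy the Blaschke condition $\sum_l\Imag\zeta_l/(1+|\zeta_l|^2)<\infty$. The
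points $G_1(1)+2\pi il$, $l\ge1$, violate it. So $F$ vanishes for all $z_1$ when the
other coordinates lie in their lattices. Repeating this in each coordinate gives
$F=0$. Now apply (b).

\emph{(d)} Let $\mathcal B_l$ be the set of entire $F$ with
$|F(z)|\le e^{l|\Imag z|}$ and $\max_{|z|\le1}|F|\ge1/l$. It is compact by Montel's
theorem, so
\[
  E_l=\{G:F\circ G=0\text{ for some }F\in\mathcal B_l\}
\]
is closed. By (b), every $G$ with a nontrivial exact test lies in $\bigcup_lE_l$. It
remains to show that the complement of this union is dense.

Let $G_0$ be a polynomial map, let $1,\lambda_1,\dots,\lambda_n$ be real and
rationally independent, and put $G(w)=G_0(w)+\epsilon((1+w_1)^{\lambda_j})_{j\le n}$
with $\epsilon>0$. Such maps are dense. Suppose $F$ is entire and $F\circ G=0$.
Continuing in $w_1$ around $-1$ gives
$F(G_0(0)+\epsilon(e^{2\pi il\lambda_j})_j)=0$ for all integers $l$. By Kronecker's
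theorem $F$ vanishes on the distinguished boundary of a polydisc, so $F=0$. \qed

\section{The Detection Rates in Detail}\label{app:rates}

This appendix proves the two results of Section~\ref{sec:rates}.

\subsection*{Proof of Proposition~\ref{prop:linear}}

Suppose the bound fails. Then there are admissible $(\mu_l,\sigma_l)$ with
$\kappa_l:=\kappa(\mu_l,\sigma_l)=o(\int|f|^2d\mu_l)$ and $\int|f|^2d\mu_l>0$. In
particular $\kappa_l\to0$. Along a subsequence, $\mu_l\to\mu_0$ weakly and
$\sigma_l\to\sigma_0$. Write $Q_l=\mu_l*\Nor(0,\sigma_l^2I_n)$ for $l\ge0$.

\emph{Step 1: the limit.} By \eqref{eq:kappa} all resultants vanish at $Q_0$. As in
the proof of Theorem~\ref{thm:main}(b), $\mu_0$ is hidden. It has compact support,
so Proposition~\ref{prop:hidden} shows that $\mu_0(V)=1$ and that $\sigma_0^2$ is
the only common root of $\Pi_{Q_0}$.

Define $p\times p$ matrices of polynomials by
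\[
  \Xi_l(s)_{ab}=\int L_{f_a}(s)(f_b\,e_{\sigma_l})\,d\mu_l .
\]
By \eqref{eq:shift}, each entry equals $\pi^{Q_l}_\psi(\sigma_l^2+s)$ for some $\psi$
in a fixed bounded subset of a finite-dimensional subspace of $\Hh^J$. The
derivative of $L_{f_a}(s)$ at $s=0$ is $-\nabla f_a\cdot\nabla-\frac12\Delta f_a$.
Since $f=0$ holds $\mu_0$-almost surely, $\Xi_0'(0)=-\Gamma$, where
\[
  \Gamma_{ab}=\int\nabla f_a\cdot\nabla f_b\;e_{\sigma_0}\,d\mu_0
\]
is positive definite. So some member of $\Pi_{Q_0}$ has a simple root at
$\sigma_0^2$.

\emph{Step 2: an approximate common root.} By avoiding finitely many proper
subspaces, choose $\psi^1$ such that $\pi^{Q_0}_{\psi^1}$ has degree $D$ and a simple
root at $\sigma_0^2$. In the same way choose $\psi^2$ such that
$\pi^{Q_0}_{\psi^2}$ is nonzero at the other roots of $\pi^{Q_0}_{\psi^1}$. Let
$\mathcal E\subset\Hh^J$ be the subspace defined by a degree bound large enough to
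contain $\psi^1$, $\psi^2$ and the functions of Step~1.

The map $(\psi,\psi')\mapsto\Res(\pi^{Q_l}_\psi,\pi^{Q_l}_{\psi'})$ is a polynomial
of degree at most $2D$ on $\mathcal E^2$. By interpolation at finitely many rational
points and \eqref{eq:kappa}, it is $O(\kappa_l)$ on bounded sets. Let $t_l$ be the
root of $\pi^{Q_l}_{\psi^1}$ that tends to $\sigma_0^2$. For $\psi$ in a small ball
about $\psi^2$ and large $l$, all factors in \eqref{eq:res} other than
$\pi^{Q_l}_\psi(t_l)$ are bounded away from zero. Hence
$\pi^{Q_l}_\psi(t_l)=O(\kappa_l)$ on that ball and, by linearity, on every bounded
subset of $\mathcal E$.

\emph{Step 3: the rank condition.} Put $s_l=t_l-\sigma_l^2$, which tends to zero.
Step~2 gives
\[
  \Xi_l(0)-s_l\{\Gamma+o(1)\}=\Xi_l(s_l)=O(\kappa_l).
\]
The matrix $\Xi_l(0)=\int ff^\top e_{\sigma_l}\,d\mu_l$ has a unit null vector.
Applying the display to it gives $s_l=O(\kappa_l)$, and then
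$\tr\Xi_l(0)=O(\kappa_l)$. Since $e_{\sigma_l}$ is bounded below on $\mathcal K$,
$\int|f|^2d\mu_l=O(\kappa_l)$. This is a contradiction. \qed

\subsection*{Proof of Theorem~\ref{thm:rates}}

Write $x=(w,x')\in\R^d\times\R^p$, and let $v_1$ be the first coordinate vector of
$\R^p$. A test with both error probabilities at most $\alpha$ requires the two sample
laws to be at total variation distance at least $1-2\alpha$.

\paragraph{Clause (a).} The ideal of $\M_g$ is generated by the components of
$f(x)=x'-g(w)$. Their gradients are independent everywhere, and $f(\theta)=\xi$.
Proposition~\ref{prop:linear} gives $\kappa\ge c\delta$ on $\mathcal A_g(\delta)$.
By Theorem~\ref{thm:main}(c) the power is at least $1-\alpha$ once
$\delta\ge CN^{-1/2}$.

For the lower bound take $w=0$ and $\xi=\pm\sqrt\delta\,v_1$ with a fair sign. The
$\chi^2$ divergence of the sample from the one with $\xi=0$ is
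$\cosh^N(\delta/\sigma^2)-1\le e^{N\delta^2/2\sigma^4}-1$. This is arbitrarily small
for $\delta=cN^{-1/2}$ with $c$ small.

\paragraph{Lower bounds in (b) and (c).} Suppose that, for $w_1$ in an interval
$[a,a+\ell]\subset[0,1]$,
\begin{equation}\label{eq:osc}
  g(w)=b\,\sin\{2\pi m(w_1-a)/\ell\}\,v_1,\qquad0<b\le1,\quad m\in\mathbb N .
\end{equation}
Let $S$ be a sum of $m$ independent variables uniform on $\{0,1,2,3\}$. Its
generating function has zeros of order $m$ at $i$, $-1$ and $-i$. So $S$ is uniform
modulo $4$, and its conditional moments of order less than $m$ do not depend on its
residue. Put $w=(a+\ell S/4m,0,\dots,0)$, so that $g(w)=b\sin(\pi S/2)\,v_1$.

Let $\mu_0$ be the law of $(w,g(w))$ given that $S$ is odd. Let $\mu_1$ be the law of
$(w,g(w)+\xi)$ given that $S$ is even, where $\xi=\pm bv_1$ has an independent fair
sign. Then $\mu_0$ is carried by $\M_g$ and $\mu_1\in\mathcal A_g(b^2)$. The two laws
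have the same moments of degree less than $m$, and both are supported in
$|x|^2\le2$.

Let $q_0,q_1$ be the densities of one observation, and put $\nu=\mu_1-\mu_0$. The
Cauchy--Schwarz inequality against the density of $\Nor(0,\sigma^2I_n)$ gives
\[
  \|q_1-q_0\|_1^2\le\iint e^{x\cdot\tilde x/\sigma^2}\,\nu(dx)\,\nu(d\tilde x)
  \le4\sum_{k\ge m}\frac{(2/\sigma^2)^k}{k!}\le(C/m)^m .
\]
Hence $\delta_N(g)\ge b^2$ whenever $N(C/m)^{m/2}<1-2\alpha$. For large $N$ this
holds if $m\ge3\log N/\log\log N$.

For (b), take the least such $m$ and use \eqref{eq:osc} on all of $\R^d$, with
$a=0$, $\ell=1$ and $b=cm^{-\beta}$. For (c), use \eqref{eq:osc} on the intervals
$[2^{-j},\frac54 2^{-j}]$, $j\ge1$, with $m=2^j$ and $b=e^{-j^2}$. Join the pieces by
smooth cutoffs at scale $2^{-j}$ with disjoint supports. The $k$th derivative of the
$j$th piece is $O(4^{jk}e^{-j^2})$, so the sum is smooth. Given $N$, use the least
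$j$ with $2^j\ge\log N$.

\paragraph{Upper bound in (b).} Let $K=\lfloor\log N/(8\log\log N)\rfloor$ and
$\epsilon=K^{-\beta}$. Then $(CK)^K=N^{1/8+o(1)}$ for every fixed $C$. The constants
below do not depend on $g$. The test accepts when there are a law $\mu_0$ on $\M_g$
and $\sigma_0\in[\sigma_-,\sigma_+]$ such that every empirical moment of degree at
most $2K$ is within $N^{-1/4}$ of the same moment of
$\mu_0*\Nor(0,\sigma_0^2I_n)$.

\emph{Step 1: level.} The signals are bounded under both hypotheses, so each
empirical moment has variance at most $(CK)^{2K}/N$. There are at most $(2K+1)^n$ of
them. By Chebyshev's inequality they all lie within $N^{-1/4}$ of their means with
probability tending to one, uniformly. Under the null, take $\mu_0$ to be the
empirical law of the $\theta_i$. The level is then at most $\alpha$ for large $N$.

For the power it suffices to prove the following. If $\mu\in\mathcal A_g(\delta)$,
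and the moments of degree at most $2K$ of $\mu*\Nor(0,\sigma^2I_n)$ and
$\mu_0*\Nor(0,\sigma_0^2I_n)$ differ by at most $2N^{-1/4}$, then
$\delta\le C\epsilon^2$.

\emph{Step 2: approximate equations for the model.} Jackson's theorem gives a
polynomial map $g_K$ of degree at most $K$ with $|g-g_K|\le C\epsilon$ on
$[-1,2]^d$. Being bounded on this cube, $g_K$ has coefficients whose absolute values
sum to at most $C^K$. Put $r(x)=x'-g_K(w)$.

Let $t=\min(\sigma^2,\sigma_0^2)$, $s=\sigma^2-t$ and $s_0=\sigma_0^2-t$, so that one
of $s,s_0$ is zero. Put $\nu=\mu*\Nor(0,sI_n)$ and $\nu_0=\mu_0*\Nor(0,s_0I_n)$. On
polynomials of degree at most $2K$, the inverse of $P_t$ replaces monomials by
Hermite polynomials. It increases the sum of the absolute coefficients by a factor of
at most $(CK)^K$. Hence, for every unit vector $u\in\R^p$ and large $N$,
\begin{equation}\label{eq:close}
  \Big|\int(u\cdot r)^2\,d\nu-\int(u\cdot r)^2\,d\nu_0\Big|
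  \le(CK)^KN^{-1/4}\le\epsilon^2 .
\end{equation}

\emph{Step 3: little variance is absorbed.} Choose $u$ with $u\cdot\xi=0$ almost
surely. Then $|u\cdot r|\le C\epsilon$ almost surely under both $\mu$ and $\mu_0$.
Either $\nu=\mu$ or $\nu_0=\mu_0$, so both integrals in \eqref{eq:close} are at most
$C\epsilon^2$. The Gaussian blur in the coordinates $x'$ alone makes them at least
$s$ and $s_0$ respectively. Thus $s,s_0\le C\epsilon^2$.

\emph{Step 4: removing the blur.} Let $w\in[0,1]^d$, $Z\sim\Nor(0,I_n)$ and
$v=\sqrt s\,|Z|$. Put $Y=|r(x+\sqrt sZ)-r(x)|^2$. If $v\le1$, then
$Y\le C(\epsilon^2+v^2)$ because $g$ is Lipschitz. If $v>1$, then for large $N$
\[
  Y\le(Cv)^{2K}\le e^{C'Kv^2}\le v^2e^{|Z|^2/8},
\]
because $Ks\le CK^{1-2\beta}\to0$. So $\E Y\le C(\epsilon^2+s)\le C\epsilon^2$. The
$L^2$ norms of $r$ under $\mu$ and $\nu$ therefore differ by $O(\epsilon)$, and the
same holds for $\mu_0$ and $\nu_0$. Summing \eqref{eq:close} over a basis of $\R^p$
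now gives
\[
  \sqrt\delta\le\|r\|_{L^2(\mu)}+C\epsilon
  \le\|r\|_{L^2(\mu_0)}+C'\epsilon\le C''\epsilon .
\]
This is the required bound. \qed

\end{document}
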